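# A Short Proof of the Equivalence of Linear Discriminant Analysis and Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear discriminant analysis (LDA) reduces the dimension of labeled data by maximizing the Fisher criterion. Lee and Kim (2015) proved that least squares (LS) recovers the LDA subspace for all data exactly when its targets are constant on each class and the class targets are affinely independent. This paper gives a short, self-contained proof of both directions, with and without regularization. The Fisher criterion is a weighted sum of squared lengths of orthogonal projections, which determines all its maximizers without an eigenvalue problem. Taking orthogonal complements then turns the equivalence into a condition on one vector at a time, so the converse needs only one row of the data matrix. The same argument proves their theorem for a fixed data matrix and removes the dimension and rank assumptions of the two theorems.

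## Introduction

Classifying high dimensional data often begins with a search for a few features that separate the classes. Linear discriminant analysis (LDA) chooses linear features whose between-class scatter is large relative to their total scatter (Fukunaga 1990). It is usually computed by generalized eigenvalue decomposition (GEVD). Least squares (LS) regression on suitable codes for the class labels offers a cheaper way to the same subspace (Hastie, Tibshirani, and Buja 1994), which raises the question of which codes are suitable.

Ye (2007) treated one dependent variable matrix without regularization. Cai, He, and Han (2008), Sun, Ceran, and Ye (2010), and Zhang et al. (2010) treated regularized problems with particular constructions. Lee and Kim (2015) gave the full answer: the equivalence holds for all data if and only if the dependent variable matrix is $Y=ZL$, where $L$ is the label matrix and $Z$ has affinely independent columns. Later, Ghiasi-Shirazi (2022) verified by trace computations that certain matrices built from the class means are LDA solutions, and Bing, Li, and Wegkamp (2024) related discriminant directions to indicator regression in closed form. However, these later results concern particular targets. The route to the full characterization still passes through a classification of LDA solutions by generalized eigenvectors, and its statement restricts the data dimension.

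This paper proves the characterization directly from the definitions, in three steps. First, an orthogonal projection shortens every vector that it moves, and this identifies the LDA subspace. Second, LDA and LS are equivalent exactly when $L$ and $Y$ annihilate the same vectors in the row space of the centered data. Third, every nonzero centered vector is a row of some data matrix. In particular, the difference of two coordinate vectors is such a row, which forces samples of the same class to have the same target.

## Background

### Notation

The data matrix $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ holds $n$ samples from $c\ge2$ nonempty classes. Column $i$ of the label matrix $L\in\mathbb R^{c\times n}$ is $e_k$ when $x_i$ belongs to class $k$. Table 1 lists the other symbols.

**Table 1: Notation.**

| Symbol | Description |
|---|---|
| $\operatorname{ran}(\cdot)$, $\operatorname{null}(\cdot)$ | Column space and nullspace |
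| $e_i$, $\mathbf 1$ | Coordinate vector and all-ones vector |
| $n_k$, $m_k$ | Size and mean of class $k$ |
| $\delta_k=m_k-m$ | Offset of $m_k$ from the overall mean $m$ |
| $C_s=I-\frac1s\mathbf 1\mathbf 1^T$ | Centering matrix of order $s$ |
| $H_s=\operatorname{ran}(C_s)$ | Vectors in $\mathbb R^s$ whose entries sum to zero |
| $X_C=XC_n$ | Centered data matrix |
| $Y\in\mathbb R^{q\times n}$ | Dependent variable matrix |
| $\gamma\ge0$ | Regularization parameter |

The vector $Lv$ lists the sums of the entries of $v$ over the classes. Since no class is empty,

$$LH_n=H_c. \tag{1}$$

Following Lee and Kim, a matrix $Z\in\mathbb R^{q\times c}$ has *centered rank* $c-1$ if $\operatorname{rank}(ZC_c)=c-1$. Since $\dim H_c=c-1$, this means that $Z$ is injective on $H_c$. Equivalently, the columns of $Z$ are affinely independent, or $\operatorname{rank}([Z^T\ \ \mathbf 1])=c$.

### Linear Discriminant Analysis

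The regularized total scatter matrix and the between-class scatter matrix are

$$S=X_CX_C^T+\gamma I,\qquad S_B=\sum_{k=1}^c n_k\delta_k\delta_k^T .$$

As in Lee and Kim (2015), we consider only data for which $S$ is invertible, hence positive definite. Call such an $X$ *admissible*. For $\gamma>0$ every $X$ is admissible. For $\gamma=0$ admissibility means $\operatorname{rank}(X_C)=d$, so the setting then requires $d\le n-1$.

Let $r_B=\operatorname{rank}(S_B)$. We have $w^TS_Bw=\sum_kn_k(\delta_k^Tw)^2$ and $X_CL^T=[n_1\delta_1,\dots,n_c\delta_c]$, so

$$\operatorname{ran}(S_B)=\operatorname{span}\{\delta_1,\dots,\delta_c\}=\operatorname{ran}(X_CL^T). \tag{2}$$

A regularized LDA (RLDA) solution $W_{RLDA}$ is any maximizer of the Fisher criterion

$$J(W)=\operatorname{tr}\big((W^TSW)^{-1}W^TS_BW\big)$$

over the matrices $W\in\mathbb R^{d\times r_B}$ of full column rank. When $r_B=0$, its range is $\{0\}$. Ordinary LDA is the case $\gamma=0$.

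### Least Squares

Regularized LS (RLS) minimizes $\|X_C^TW-Y^T\|_F^2+\gamma\|W\|_F^2$. For admissible $X$, this function is strictly convex with gradient $2(SW-X_CY^T)$. Its minimizer is therefore

$$W_{RLS}=S^{-1}X_CY^T. \tag{3}$$

We say that RLDA and RLS are *equivalent at* $X$ if $\operatorname{ran}(W_{RLDA})=\operatorname{ran}(W_{RLS})$.

## Theoretical Analysis

Theorems 1 and 2 below contain the theorems of Lee and Kim with the same numbers. The main result is Theorem 2, whose proof uses only the two lemmas proved in this section.

### Range of RLDA Solutions

The following lemma is known (Lee and Kim 2015, Lemma 2). We prove it without eigenvectors.

**Lemma 1.** *For admissible $X$, the RLDA solutions are exactly the matrices whose columns form a basis of $\operatorname{ran}(S^{-1}X_CL^T)$.*

*Proof.* Give $\mathbb R^d$ the inner product $a^TSb$, with norm $\|\cdot\|_S$. The orthogonal projection onto $\operatorname{ran}(W)$ is then $P=W(W^TSW)^{-1}W^TS$. With $g_k=S^{-1}\delta_k$,

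$$J(W)=\sum_k n_k\,\delta_k^TW(W^TSW)^{-1}W^T\delta_k=\sum_k n_k\|Pg_k\|_S^2\le\sum_k n_k\|g_k\|_S^2. \tag{4}$$

The right side does not depend on $W$. By the Pythagorean theorem, equality holds if and only if every $g_k$ lies in $\operatorname{ran}(W)$. By (2), the $g_k$ span $\operatorname{ran}(S^{-1}X_CL^T)$, which has dimension $r_B$. Since $W$ has $r_B$ columns, the bound is attained exactly by the bases of this space. □

### Equivalence of the RLDA and RLS Subspaces

The next lemma replaces the equality of two ranges by a test on individual vectors.

**Lemma 2.** *RLDA and RLS are equivalent at an admissible $X$ if and only if*

$$Lv=0\iff Yv=0 \tag{5}$$

*for every $v\in\operatorname{ran}(X_C^T)$.*

*Proof.* Use Lemma 1 and (3), and cancel $S^{-1}$. The equivalence becomes $\operatorname{ran}(X_CL^T)=\operatorname{ran}(X_CY^T)$. Taking Euclidean orthogonal complements, this is $\operatorname{null}(LX_C^T)=\operatorname{null}(YX_C^T)$, which is the stated condition. □

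For a fixed data matrix, the two implications in (5) give the two parts of the characterization. Here $X_C^+$ is the Moore–Penrose pseudoinverse, so $X_C^+X_C$ is the Euclidean orthogonal projection onto $\operatorname{ran}(X_C^T)$.

**Theorem 1.** *RLDA and RLS are equivalent at an admissible $X$ if and only if*

$$Y=ZL+\Xi\,(I-X_C^+X_C) \tag{6}$$

*for some $\Xi\in\mathbb R^{q\times n}$ and some $Z\in\mathbb R^{q\times c}$ that is injective on $\operatorname{ran}(LX_C^T)$. When $r_B=c-1$, the condition on $Z$ says exactly that $Z$ has centered rank $c-1$.*

*Proof.* Let $R=\operatorname{ran}(X_C^T)$. Equation (6) holds for some $\Xi$ if and only if $Y-ZL$ vanishes on $R$, in which case $\Xi=Y-ZL$ works.

Such a $Z$ exists if and only if $Lv=0\Rightarrow Yv=0$ on $R$. Indeed, this implication says that $Lv\mapsto Yv$ is a well-defined linear map on $LR$, and $Z$ is any linear extension of it to $\mathbb R^c$. Given such a $Z$, the reverse implication says that $Z$ is injective on $LR$. Lemma 2 now gives the first claim.

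Finally, $LR\subseteq H_c$ by (1), and $\dim LR=r_B$ by (2). Thus $LR=H_c$ when $r_B=c-1$. □

Lee and Kim also phrase $r_B=c-1$ as the condition that $M=[m_1,\dots,m_c]$ has centered rank $c-1$. The two agree because $\operatorname{ran}(MC_c)$ and the space in (2) both equal the span of the differences $m_k-m_j$.

We now let the data vary.

**Theorem 2.** *Fix $L$, $Y$, $d\ge1$, and $\gamma\ge0$ such that admissible data exist, that is, $\gamma>0$ or $d\le n-1$. RLDA and RLS are equivalent at every admissible $X\in\mathbb R^{d\times n}$ if and only if $Y=ZL$ for some $Z$ of centered rank $c-1$.*

*Proof.* Every space $\operatorname{ran}(X_C^T)$ lies in $H_n$. Conversely, every nonzero $v\in H_n$ is the first row of an admissible $X=X_C$. If $\gamma>0$, take the other rows to be zero. If $\gamma=0$, extend $v$ to $d$ linearly independent vectors of $H_n$. By Lemma 2, equivalence at every admissible $X$ therefore means that (5) holds on all of $H_n$.

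If (5) holds on $H_n$, apply it to $v=e_i-e_j$ for samples $i,j$ of the same class. Since $Lv=0$, columns $i$ and $j$ of $Y$ agree. Hence $Y=ZL$ for some $Z$.

For any $Y=ZL$, identity (1) shows that (5) holds on $H_n$ if and only if $u=0\iff Zu=0$ for all $u\in H_c$. This says that $Z$ has centered rank $c-1$, and both directions follow. □

Three remarks show that the result does not depend on how the original statement is read.

*Varying labels.* Lee and Kim quantify over both $X$ and $L$. Theorem 2 holds for each $L$ separately, so it also applies to any rule that assigns a matrix $Y$ to each $L$.

*Coincident class means.* The test matrix in the proof may have $r_B=0$. Under their assumption $d\ge2$, this can be avoided. If $Lv\ne0$, then $r_B\ge1$ already. If $Lv=0$, take as second row $e_i-e_j$ with $i,j$ in different classes, and complete the matrix as before. This row is not annihilated by $L$, so it is independent of $v$ and gives $r_B\ge1$. Thus for $d\ge2$ the theorem also holds when data with $r_B=0$ are excluded.

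*The GEVD solution.* Suppose $W$ has $r_B$ independent columns and $S_BW=SW\Lambda$, with $\Lambda$ positive diagonal. Then $W=S^{-1}S_BW\Lambda^{-1}$, so by (2) its columns form a basis of the space in Lemma 1. Both theorems therefore hold if RLDA is defined by GEVD.

### Comparison with Earlier Arguments

The proceedings paper of Lee and Kim states its lemmas and theorems without proofs. Table 2 therefore compares the present proof with the route laid out there. We know of no other proof of the converse in Theorem 2.

**Table 2: Ingredients of the two routes to Theorem 2.**

| Step | Lee and Kim (2015) | This paper |
|---|---|---|
| RLDA subspace | GEVD, classification of maximizers with tied eigenvalues, and identification of the eigenspace (their Lemmas 1 and 2) | Inequality (4) |
| Form of $Y$ | Separate characterization of $\operatorname{ran}(C_nL^T)=\operatorname{ran}(C_nY^T)$ (their Lemma 3) | The vectors $e_i-e_j$ and identity (1) |
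| Passage to all data | Stated for $d\ge c-1$ and $d\ge2$ | One row of $X$, for any $d\ge1$ |

Their Lemma 1 also describes solutions with fewer than $r_B$ columns. Those solutions matter for their two-stage algorithms, but not for the equivalence theorems, and are not treated here.

The idea behind Lemma 1 has clear precedents. Inequality (4) is a geometric form of the view of LDA as reduced-rank regression (De la Torre 2012). Loog (2007) characterized all solutions of a generalized Fisher criterion. The closest eigenvalue-free argument we know is that of Ghiasi-Shirazi (2022, Theorems 1 and 2). For $\gamma=0$, and allowing singular scatter, it evaluates a pseudoinverse version of $J$ at $S^+[\delta_1,\dots,\delta_c]$, and again with one column removed. It takes the upper bound as evident, and those two theorems do not determine the other maximizers. For admissible data, (4) gives the bound, its attainment, and the uniqueness of the range together.

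The contribution here is to combine this inequality with the test (5). To prove the converse, one then needs no control over the dimension of either solution subspace, only over one row of the data.

## Examples

Lee and Kim's sparse choice $Z=[I_{c-1}\ \ 0]$ has nullspace spanned by $e_c$. Since $e_c\notin H_c$, it gives equivalence for all admissible data.

For an invalid choice, the proof produces data on which the equivalence fails. Let $n=c=3$, $L=I$, and

$$Y=Z=\begin{bmatrix}1&0&1/2\\0&1&1/2\end{bmatrix}.$$

This matrix has rank $c-1$, but it annihilates $(1,1,-2)^T\in H_3$. Using that vector as the first row gives

$$X=\begin{bmatrix}1&1&-2\\1&-1&0\end{bmatrix},\qquad W_{RLS}=\frac1{2+\gamma}\begin{bmatrix}0&0\\1&-1\end{bmatrix}.$$

For every $\gamma\ge0$ the RLS subspace is a line, while the RLDA subspace is $\mathbb R^2$.

## Conclusion

Lee and Kim's characterization follows from the Pythagorean theorem and a comparison of two nullspaces. LDA and LS are equivalent at a given data matrix exactly when $L$ and $Y$ annihilate the same vectors in its centered row space. They are equivalent for all data exactly when this holds for all centered vectors, that is, when $Y=ZL$ with $Z$ of centered rank $c-1$. The proof uses no eigenvalue or singular value decomposition, and it does not need the assumptions $d\ge c-1$ and $d\ge2$.
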